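# A Lyapunov-function derivation of the concentration estimate in the entropy model of the correspondence matrix

Claude

*Autonomous unpublished manuscript*

Gasnikov, Gasnikova, Mendel and Chepurchenko stated that random exchanges of apartments among the $N$ residents of a city with $n$ districts bring the normalized correspondence matrix within $\mathrm O(N^{-1/2})$ of the entropy equilibrium in time $\mathrm O(\ln N)$. The tail of their estimate is Gaussian, with absolute constants. We give an elementary proof, with the same constants and for every initial matrix. The constant in the time bound depends only on $n$, the costs, the exchange intensity and a lower bound on the districts' shares of residents and jobs. For sufficiently large $N$ the proof consists of two computations with the generator and needs no mixing-time estimate. A separate argument shows that $N\ge 8n^9$ is large enough. An example shows that some such condition is needed: a large ratio $N/n^2$ alone does not suffice.

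## 1. Introduction

This paper gives a simple proof of Theorem 1 of [1], which explains Wilson's entropy model [2] as the equilibrium of a process of stochastic chemical kinetics. The scheme of proof in [1], repeated in [3], combines Hoeffding's inequality in a Hilbert space, Cheeger's inequality and an isoperimetric problem on the lattice points of a polytope. Completing that scheme would take substantial work. The stationary measure is a *conditioned* multinomial law, so Hoeffding's inequality does not apply directly. The solution of the isoperimetric problem is only asserted. Finally, the logarithm of the inverse stationary probability of the starting point is in general of order $N$, not $\ln N$.

The closest rigorous results concern total variation distance. Barbour, Brightwell and Luczak [4] use couplings to prove cutoff at a time of order $\ln N$ for density-dependent chains, together with a tail bound whose constants depend on the model. Kortchemski, Bušić and Massoulié [5] treat exchanges with weights 0 and 1 from arbitrary starting points, using a fluid limit, an analysis of the boundary and a coupling. Gaussian fluctuations of the stationary measure are studied in [6]. A total variation bound leaves an additive error, whereas the theorem of [1] requires all confidence levels at one and the same time.

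In Section 2 we avoid comparing the process with its stationary measure. If $H$ is the entropy relative to the equilibrium, pairing each exchange with its reverse and completing a square gives $\mathcal Le^{H/2}\le(C-\gamma H)e^{H/2}$ on the whole state space, including the boundary. This one inequality yields both the time $\ln N$ and a Gaussian tail. A computation with the characteristic function then makes the constants absolute. This covers the regime in which [1] argues: $n$ fixed, $N\gg1$, and $d_{ij}(0)/N$ bounded below. Section 3 serves only to replace "$N\gg1$" by an explicit condition involving $n$ alone.

Several ingredients are known. Entropy is the classical Lyapunov function of the kinetic equations (see [7]), and its exponential is used for jump processes in [8]. Step 1 below is an entropy–dissipation inequality of the kind studied in [9, 10], proved here through Csiszár's Pythagorean identity [11]. Step 3 is Kurtz's Ornstein–Uhlenbeck approximation [12], derived in the manner of the Stein–Tikhomirov method. No theorem of these works is assumed.

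## 2. Derivation based on a Lyapunov function

We recall the model of [1]. A city has $n\ge2$ districts. District $i$ has $L_i\ge1$ residents, district $j$ has $W_j\ge1$ jobs, and $N=\sum_iL_i=\sum_jW_j$. The numbers $d_{ij}(t)$ of people living in $i$ and working in $j$ form an integer point of

$$\mathrm A=\Big\{d\ge0:\ \sum_jd_{ij}=L_i,\ \sum_id_{ij}=W_j\Big\}.$$

Costs $T_{ij}>0$ and parameters $\beta,\lambda>0$ are given. Two residents with correspondences $(k,m)$ and $(p,q)$ exchange apartments at rate

$$\lambda N^{-1}\exp\Big(\frac\beta2\big(T_{km}+T_{pq}-T_{pm}-T_{kq}\big)\Big).$$

The equilibrium is

$$d^*=\arg\min_{d\in\mathrm A}\sum_{i,j}\big(d_{ij}\ln d_{ij}+\beta T_{ij}d_{ij}\big).$$

By the Lagrange multiplier rule, $d^*_{ij}=\alpha_i\alpha'_je^{-\beta T_{ij}}$ with $\alpha_i,\alpha'_j>0$. Matrices are treated as vectors, with Euclidean norm $\|\cdot\|_2$.

**Theorem 1.** *Let $\delta>0$. There are constants $c$ and $N_1$, depending only on $n,T,\beta,\lambda,\delta$, with the following property. If $N\ge N_1$ and all $L_i,W_j\ge\delta N$, then for every initial state $d(0)\in\mathrm A$, all $\sigma\in(0,0.5)$ and all $t\ge c\ln N$,*

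$$P\left(\frac{\|d(t)-d^*\|_2}{N}\ge\frac{2\sqrt2+4\sqrt{\ln(\sigma^{-1})}}{\sqrt N}\right)\le\sigma. \tag{1}$$

**Proof.** Below, $C$, $\gamma$, $\gamma'$ and the constants in $\mathrm O(\cdot)$ are positive and depend only on $n,T,\beta,\lambda,\delta$. The value of $C$ may change from line to line.

Summing $d^*_{ij}d^*_{pq}\ge e^{-2\beta\max T}d^*_{iq}d^*_{pj}$ over $p,q$ gives $d^*_{ij}\ge N/C$. Hence the ratios $u_{ij}=d_{ij}/d^*_{ij}$ are at most $C$.

Let $e_{ij}$ denote the matrix units. For a reaction $r=(k,m,p,q)$ with $k\ne p$ and $m\ne q$, put

$$v_r=e_{pm}+e_{kq}-e_{km}-e_{pq},\qquad a_r=u_{km}u_{pq},\qquad b_r=u_{pm}u_{kq},$$

$$\kappa_r=\frac{\lambda}{2N^2}\sqrt{d^*_{km}d^*_{pq}d^*_{pm}d^*_{kq}}\in[C^{-1},C].$$

Each pair of cells is listed twice, so the generator of the process is

$$\mathcal Lf(d)=N\sum_r\kappa_ra_r\big(f(d+v_r)-f(d)\big).$$

Passing to the reverse reaction $(p,m,k,q)$ preserves $\kappa_r$, interchanges $a_r$ and $b_r$, and changes the sign of $v_r$. We call this *reversal*.

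The function $\varphi(s,y)=s\ln(s/y)-s+y$ satisfies

$$\frac{(s-y)^2}{2\max(s,y)}\le\varphi(s,y)\le\frac{(s-y)^2}{y},\qquad s\ge0,\ y>0, \tag{2}$$

by Taylor's formula and by $\ln x\le x-1$. So the relative entropy $H(d)=\sum d_{ij}\ln u_{ij}=\sum\varphi(d_{ij},d^*_{ij})$ satisfies

$$\frac{\|d-d^*\|_2^2}{2N}\le H(d)\le CN. \tag{3}$$

*Step 1. The imbalance of the reactions controls the entropy.* Put

$$U=\sum_{p,q}u_{pq}\ge1,\qquad y_{ij}=\frac1U\sum_qu_{iq}\sum_pu_{pj}\ge\frac{\delta^2}{U}\ge C^{-1}.$$

The number $\ln y_{ij}$ is a function of $i$ plus a function of $j$. Therefore $\sum d_{ij}\ln y_{ij}=\sum d^*_{ij}\ln y_{ij}$, and

$$\sum_{i,j}d^*_{ij}\varphi(u_{ij},y_{ij})=H+\sum_{i,j}d^*_{ij}(y_{ij}-1-\ln y_{ij})\ge H.$$

Since $u_{ij}-y_{ij}=U^{-1}\sum_{p,q}(u_{ij}u_{pq}-u_{pj}u_{iq})$, the upper bound in (2) gives

$$H\le CN\sum_r(a_r-b_r)^2. \tag{4}$$

*Step 2. The drift of $V=e^{H/2}$.* Let $g(s)=s\ln s-s$, so that $H=\sum\big(g(d_{ij})-d_{ij}\ln d^*_{ij}\big)+N$. Since $g'=\ln$, for integers $s$ we have

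$$e^{g(s+1)-g(s)}\le s+1\quad(s\ge0),\qquad s^2e^{g(s-1)-g(s)}\le s+2\quad(s\ge1).$$

In the second inequality the left side equals $e$ for $s=1$ and is at most $s^2/(s-1)$ otherwise. Thus, whenever $a_r>0$,

$$a_r^2e^{H(d+v_r)-H(d)}\le\frac{(d_{km}+2)(d_{pq}+2)}{d^*_{km}d^*_{pq}}\cdot\frac{(d_{pm}+1)(d_{kq}+1)}{d^*_{pm}d^*_{kq}}\le(a_r+\varepsilon)(b_r+\varepsilon), \tag{5}$$

where $\varepsilon=C/N$. Reversal gives $\sum\kappa_ra_r=\sum\kappa_rb_r$, so

$$\begin{aligned}\frac{\mathcal LV}{V}&\le N\sum_r\kappa_r\Big(\sqrt{(a_r+\varepsilon)(b_r+\varepsilon)}-\frac{a_r+b_r}2\Big)\\&=N\sum_r\kappa_r\Big(\varepsilon-\frac12\big(\sqrt{a_r+\varepsilon}-\sqrt{b_r+\varepsilon}\big)^2\Big)\le C-\gamma H.\end{aligned}$$

The last inequality uses (4) and $a_r,b_r\le C$.

We have shown that $\mathcal LV\le CV-2\gamma V\ln V$. By Jensen's inequality, $h(t)=\ln EV(d(t))$ satisfies $h'\le C-2\gamma h$. By (3), $h(0)\le CN$, so $h(t)\le C(1+Ne^{-2\gamma t})$. With $c_1=1/(2\gamma)$ we obtain

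$$Ee^{H(d(t))/2}\le C\qquad\text{for all }t\ge c_1\ln N. \tag{6}$$

Together with (3), this is already a Gaussian tail bound. It remains to remove the dependence of its constant on the model.

*Step 3. The limit law.* Put $\xi_{ij}=(d_{ij}-d^*_{ij})/\sqrt{d^*_{ij}}$. Reaction $r$ shifts $\xi$ by $w_r/\sqrt N$, where $(w_r)_{ij}=(v_r)_{ij}\sqrt{N/d^*_{ij}}$. The $v_r$ span the matrices with zero row and column sums, so $\xi$ lies in the span $\mathcal S$ of the $w_r$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$, and let

$$M=\frac12\sum_r\kappa_rw_rw_r^{\top}.$$

The factors $\sqrt{N/d^*_{ij}}$ lie in $[1,C]$. Hence every $\theta\in\mathcal S$ is a combination of the $w_r$ with coefficients $\mathrm O(\|\theta\|_2)$. Taking the inner product of this combination with $\theta$ shows that $\langle M\theta,\theta\rangle\ge\gamma'\|\theta\|_2^2$ on $\mathcal S$.

Substituting $u_{ij}=1+\xi_{ij}/\sqrt{d^*_{ij}}$ gives

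$$a_r=1+\mathrm O\Big(\frac{\|\xi\|_2}{\sqrt N}\Big),\qquad b_r-a_r=\frac{\langle w_r,\xi\rangle}{\sqrt N}+\mathrm O\Big(\frac{\|\xi\|_2^2}{N}\Big). \tag{7}$$

Let $f_\theta=\exp\big(\mathrm i\langle\theta,\xi\rangle+\|\theta\|_2^2/2\big)$, where $\theta\in\mathcal S$ and $\|\theta\|_2\le R$. In the rest of this step the constants may also depend on $R$. Taylor's formula, reversal and (7) give

$$\begin{aligned}\frac{\mathcal Lf_\theta}{f_\theta}&=\frac{\mathrm i\sqrt N}2\sum_r\kappa_r(a_r-b_r)\langle\theta,w_r\rangle-\frac12\sum_r\kappa_ra_r\langle\theta,w_r\rangle^2+\mathrm O(N^{-1/2})\\&=-\mathrm i\langle M\theta,\xi\rangle-\langle M\theta,\theta\rangle+\mathrm O\Big(\frac{1+\|\xi\|_2^2}{\sqrt N}\Big).\end{aligned}$$

Take $c=c_1+1$ and $t\ge c\ln N$. For $s\in[t-\ln N,t]$ put $\theta(s)=e^{-(t-s)M}\theta$. Since $\theta'(s)=M\theta(s)$, the derivative $\partial_sf_{\theta(s)}$ cancels the two main terms above. Moreover, $E\|\xi(s)\|_2^2\le C$ by (3) and (6). Hence

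$$\frac{d}{ds}Ef_{\theta(s)}(\xi(s))=\mathrm O(N^{-1/2}).$$

At $s=t-\ln N$ we have $\|\theta(s)\|_2\le RN^{-\gamma'}$, so the expectation there is $1+\mathrm O(N^{-\gamma'})$. Integrate in $s$ and use $\xi=\Pi\xi$. For every $\theta\in\mathbb R^{n\times n}$ with $\|\theta\|_2\le R$ we get

$$Ee^{\mathrm i\langle\theta,\xi(t)\rangle}=e^{-\|\Pi\theta\|_2^2/2}+\mathrm O\big(N^{-\gamma'}+N^{-1/2}\ln N\big). \tag{8}$$

*Step 4. The constants.* Put $x^*=d^*/N$ and

$$Y=\frac{\|d(t)-d^*\|_2^2}{N}=\sum_{i,j}x^*_{ij}\xi_{ij}(t)^2.$$

We claim that $Ee^{Y/8}\le2$ for all sufficiently large $N$, uniformly in the admissible $L$, $W$, $d(0)$ and $t\ge c\ln N$.

Otherwise there is a sequence of counterexamples with $N\to\infty$ along which $x^*$ and $\Pi$ converge. By (8), $\xi(t)$ converges in law to a centered Gaussian vector $\zeta$. Its covariance is an orthogonal projection, so $\operatorname{Var}\zeta_{ij}\le1$. By (3) and (6), $Ee^{Y/4}\le C$, so the variables $e^{Y/8}$ are uniformly integrable. Keeping the notation $x^*$ for the limit and applying Jensen's inequality with the weights $x^*_{ij}$, we find

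$$\lim Ee^{Y/8}\le\sum_{i,j}x^*_{ij}Ee^{\zeta_{ij}^2/8}\le(1-1/4)^{-1/2}<2.$$

This contradiction proves the claim.

On the event in (1) we have $Y\ge8+16\ln(\sigma^{-1})$. By Markov's inequality, its probability is at most $2e^{-1}\sigma^2\le\sigma$. ●

**Remark 1.** The restriction $d_{ij}(0)\ge\varsigma_nN$ imposed in the proof in [1] implies our condition on $L$ and $W$, with $\delta=n\varsigma_n$. Theorem 1 also allows initial matrices with empty cells.

**Remark 2.** The same steps prove the companion estimate for logit dynamics (Theorem 2 of [1]) for sufficiently large $N$, when the network, the noise level $\omega>0$ and the rescaled smooth costs are fixed.

There $x=d/N$ lies in a simplex. An agent switches to path $q$ at rate $\lambda P_q(x)$, where $P_q\propto\exp(-\partial_q\Psi/\omega)$ are probabilities and $\Psi$ is smooth and convex. Let $x^*=d^*/N$ minimize $F=\sum x_p\ln x_p+\Psi/\omega$, and put $H=N(F(x)-F(x^*))$. For $r=(p,q)$ take

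$$v_r=e_q-e_p,\qquad a_r=x_p/P_p,\qquad b_r=x_q/P_q,\qquad\kappa_r=\lambda P_pP_q.$$

Convexity of $\Psi$ and (2) give

$$\sum_p\varphi(x_p,x_p^*)\le\frac HN\le\sum_p\varphi(x_p,P_p)\le\frac1{2\lambda}\sum_r\kappa_r(a_r-b_r)^2,$$

which yields (3) and (4). A jump multiplies $e^{N\Psi/\omega}$ by $(1+\mathrm O(1/N))P_p/P_q$. This gives the outer inequality in (5), and hence (6).

Let $B=\nabla^2F(x^*)\succeq\operatorname{diag}(1/x^*_p)$. Then (7) holds with $\xi=\sqrt NB^{1/2}(x-x^*)$ and $w_r=B^{1/2}v_r$. Replacing $\kappa_r(x)$ by $\kappa_r(x^*)$ in $M$ affects only the error term of Step 3. The limiting covariance of $\sqrt N(x-x^*)$ is therefore at most $B^{-1}\preceq\operatorname{diag}(x^*_p)$, which is all that Step 4 needs.

## 3. Derivation of a threshold depending only on the number of districts

The standing assumption in [1] is that $N$ is large compared with the number of districts, written there as $n^2\ll N$. We now give the theorem under an explicit assumption of this kind.

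**Theorem 2.** *Let $N\ge8n^9$, and let the positive integers $L_i,W_j$ be arbitrary. For every initial state $d(0)\in\mathrm A$ there is a constant $c_n(d(0))$ such that (1) holds for all $\sigma\in(0,0.5)$ and all $t\ge c_n(d(0))\ln N$. The constant depends only on $n,T,\beta,\lambda$ and on a positive lower bound $\delta$ for the row and column sums of $d(0)/N$.*

**Proof.** Theorem 1 leaves only the finitely many initial states with $8n^9\le N<N_1$. Each of the corresponding chains is irreducible, because transpositions generate all permutations. By detailed balance, its stationary measure is

$$\pi(d)\propto\prod_{i,j}\frac{(d^*_{ij})^{d_{ij}}}{d_{ij}!}.$$

After increasing $c$, we have $P(d(t)=d)\le\frac43\pi(d)$ for all these chains, all $d$ and all $t\ge c\ln N$. It therefore suffices to show that the event in (1) has $\pi$-probability at most $3\sigma/4$. From now on $d$ has law $\pi$, and $\bar d=Ed$.

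*Each $d_{ij}$ is distributed as a sum of independent Bernoulli variables.* For $n=2$ this is shown in [13]. In general we use the differentiation of stable polynomials, a device familiar from [14]. Expanding

$$Q(y)=\prod_{p\ne i}\Big(\sum_qd^*_{pq}\frac{\partial}{\partial y_q}\Big)^{L_p}\ \prod_qy_q^{W_q}$$

shows that $Q(d^*_{i1}s_1,\dots,d^*_{in}s_n)$ is proportional to $E\prod_qs_q^{d_{iq}}$.

The initial monomial does not vanish when all $\operatorname{Re}y_q>0$. For a nonconstant homogeneous polynomial $G$, this property survives differentiation in a positive direction $v$. Indeed, $z\mapsto G(y+zv)$ has leading coefficient $G(v)\ne0$ and all its roots lie in $\operatorname{Re}z<0$. By the Gauss–Lucas theorem, its derivative does not vanish at $0$.

So $Q$ has this property. Set $s_j=s\notin(-\infty,0]$ and all other $s_q=1$, and divide the arguments of $Q$ by $\sqrt s$. By homogeneity, $Es^{d_{ij}}\ne0$. This generating function thus splits into linear factors with nonnegative coefficients, as claimed.

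We use three standard properties of such a sum $X$ with mean $\mu$:

$$\operatorname{Var}X\le\mu,\qquad EX^k\le(\mu+k)^k,\qquad Ee^{\varphi(X,\mu)/2}\le3. \tag{9}$$

The second follows by induction from $EX^k\le\mu E(X+1)^{k-1}$ and Minkowski's inequality. The third follows by integrating Chernoff's bound $P(\varphi(X,\mu)>h)\le2e^{-h}$.

*Concentration around $\bar d$.* The weights $(d_{ij}+\bar d_{ij})/(2N)$ sum to one. By (2), Jensen's inequality, the Cauchy–Schwarz inequality and (9),

$$Ee^{\|d-\bar d\|_2^2/(16N)}\le\sum_{i,j}E\Big[\frac{d_{ij}+\bar d_{ij}}{2N}e^{\varphi(d_{ij},\bar d_{ij})/4}\Big]\le\sqrt3\sum_{i,j}\frac{2\bar d_{ij}+1/4}{2N}<2.$$

Since $\sqrt{\ln(\sigma^{-1})}>3/4$, Markov's inequality gives

$$\pi\Big(\|d-\bar d\|_2\ge\big(2+4\sqrt{\ln(\sigma^{-1})}\big)\sqrt N\Big)\le2e^{-1}\sigma<\frac{3\sigma}4. \tag{10}$$

*The distance from $\bar d$ to $d^*$.* The matrix $\bar d-d^*$ has zero row and column sums. Repeatedly subtract alternating cycles from it, cancelling at least one entry each time. This represents it as a sum of at most $n^2$ matrices of the following form: $h>0$ on a set $I_+$ of $k\le n$ cells, $-h$ on a set $I_-$ of $k$ cells, and zero elsewhere. Each has zero row and column sums, and $\bar d-d^*\ge h$ on $I_+$, while $\bar d-d^*\le-h$ on $I_-$.

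We show that $h\le n(n+1)$ for each cycle. Shifting the summation variable $d$ by one unit along the cycle gives

$$E\prod_{I_+}\frac{d_{ij}}{d^*_{ij}}=E\prod_{I_-}\frac{d_{ij}}{d^*_{ij}}. \tag{11}$$

Suppose $h>n(n+1)$. By Hölder's inequality and (9), the right side is at most $\prod_{I_-}(\bar d_{ij}+k)/d^*_{ij}\le1$.

For the left side we use

$$\prod_{s=1}^k(1+z_s)\ge1+\sum_{s=1}^k\big(z_s-(n+1)z_s^2\big),\qquad z_s\ge-1.$$

If all $z_s\ge-1/2$, this follows from $\ln(1+z)\ge z-z^2$. Otherwise one summand is below $-5/4$ and the others total less than $1/4$, so the right side is negative.

Apply this inequality to the variables $d_{ij}/\bar d_{ij}-1$ on $I_+$, and put $\mu=\min_{I_+}\bar d_{ij}>h$. By the variance bound in (9), the left side of (11) is at least

$$\Big(1-\frac{n(n+1)}\mu\Big)\prod_{I_+}\frac{\bar d_{ij}}{d^*_{ij}}\ge\frac{\mu-n(n+1)}{\mu-h}>1,$$

a contradiction. Consequently, for $N\ge8n^9$,

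$$\|\bar d-d^*\|_2\le n^3(n+1)\sqrt{2n}\le\frac34\sqrt N.$$

Since $2+3/4<2\sqrt2$, the required bound follows from (10). ●

**Remark 3.** We have not optimized the exponent 9. However, it cannot be replaced by 2, whatever the numerical factor.

View cells as edges between rows and columns. Join one row to one column, both with sum $K$, by internally disjoint paths:

- $k$ short paths of length 3, whose inner vertices have sum 1;
- one long path of length $2\ell+1$, whose inner vertices have sum $2K$.

Let the weight $e^{-\beta T_{ij}}$ be $1/(2K)$ on the first edge of each short path, 1 on all other edges of the paths, and for the moment 0 elsewhere. Take $\ell=\nu^2$, $k=\nu^4$, $K=\nu^7$, with $\nu\to\infty$. Then $n=1+k+\ell\sim\nu^4$ and $N\sim2\nu^9$, so $N/n^2\to\infty$.

The short paths carry the entries $x_s,1-x_s,x_s$. The long path carries $K-S$ and $K+S$ alternately, where $S=\sum x_s$. Since $k\ell/K\to0$, uniformly in $0\le j<k$,

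$$\frac{\pi(S=j+1)}{\pi(S=j)}=\frac{k-j}{j+1}\cdot\frac{(K-j)^{\ell+1}}{2K(K+j+1)^\ell}=(1+o(1))\frac{k-j}{2(j+1)}.$$

Hence $S/k\to1/3$ in probability. At $d^*$, on the other hand, the optimality condition reads

$$\frac{x_s^2}{1-x_s}=\frac{(K-S)^{\ell+1}}{2K(K+S)^\ell}\to\frac12,$$

so there $S/k\to1/2$. The long path alone therefore gives $\|d-d^*\|_2/\sqrt N\ge\sqrt\nu/7$ with probability tending to one.

For each $\nu$, replacing the zero weights by sufficiently small positive ones changes $\pi$ and $d^*$ arbitrarily little. Adding a constant to all costs makes them positive and changes neither. Thus (1) can fail at all large times even when $N/n^2$ is arbitrarily large, and the assumption $n^2\ll N$ of [1] must be read as "$N$ is sufficiently large for the given $n$".
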